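# A Short Proof of Directed Network Reconstruction from Consensus Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a consensus network with unknown nonnegative weights on its directed edges, driven by uncorrelated wide-sense stationary noises that share an unknown spectral density. Shahrampour and Preciado showed that the weights can be recovered by comparing the output spectra of the network with those obtained when one node is grounded. One nonzero frequency at which the noise density is positive suffices. We give a shorter, self-contained proof. It solves the state equation for the input instead of the output, and so needs no transfer matrix, no superposition over the inputs and no matrix inversion lemma. The same argument allows a different noise density at each node, provided each is positive at the chosen frequency and unchanged by grounding. Finally, for a common noise density and nonnegative weights, we show that the ungrounded spectrum at that frequency already determines the network, through a convex program.

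## I. INTRODUCTION

In many networked systems, from power grids to gene regulation, the signals at the nodes are easier to observe than the links between them. Network reconstruction is the task of inferring the links from the signals. It is harder when the links are directed and the system is driven by noise that cannot be measured.

Several approaches are available. Materassi and Salapaka [4] use Wiener filters, which may also report a link between two nodes that merely have a common child. Talukdar et al. [5] remove such links in undirected consensus networks by examining the phase of the filters. Hayden, Yuan and Gonçalves [6] prove that a stable, minimum-phase network with a separate noise source at each measured node is determined by its full output spectrum. Nabi-Abdolyousefi and Mesbahi [3] identify undirected consensus networks by grounding nodes, that is, by holding their states at zero.

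Shahrampour and Preciado [1, Theorem 15] used grounding to recover the weights of a directed consensus network under noise of unknown spectrum, and they extended the result to networks of identical linear systems in [2]. These are the simplest proofs of the theorem that we know. Both compute the output in terms of the input. They form the transfer matrix, excite one node at a time, relate pairs of outputs through ratios of transfer functions, superpose the contributions, and invert the result. The proof in [2] also uses Kronecker products and the Woodbury identity.

In this paper, we compute the input in terms of the output. The input is a first-order differential expression in the output, so a single correlation shows that the inverse output spectrum is a Gram matrix. This replaces all of the steps just listed.

The earlier proofs are elementary, and our gain lies in removing steps, not in a new principle. The calibration with the all-ones vector and the comparison of two column norms are due to [1]. Correlating a linear differential equation is a textbook technique [9]. Gram factorizations of inverse covariances are familiar in the study of interventions on static linear models [7], [8], and their spectral analogue underlies [4].

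Section II fixes the model and the assumptions. Section III proves one lemma and deduces the theorem of [1] from it (Section III.A). Two supplements, which that proof does not use, treat unequal noises and general dynamics (Section III.B) and reconstruction without grounding (Section III.C). Section IV concludes.

## II. PRELIMINARIES & PROBLEM DESCRIPTION

Let $\mathcal D$ be a directed graph on the nodes $v_1,\dots,v_n$. For $i\ne j$, let $a_{ji}\ge0$ be the weight of the edge from $v_i$ to $v_j$, with $a_{ji}=0$ if there is no such edge. The Laplacian $L$ has off-diagonal entries $L_{ji}=-a_{ji}$, and its diagonal is fixed by $L\mathbf 1=0$. No connectivity is assumed. We write $\mathbf j$ for the imaginary unit and $M^*$ for the conjugate transpose, and we take real and imaginary parts entrywise.

All states are observed, so the consensus dynamics is

$$\dot y(t)=-Ly(t)+w(t). \tag{1}$$

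**Definition 1 (Grounded Consensus).** Grounding $v_j$ produces the dynamics

$$\dot{\tilde y}(t)=-\tilde L\tilde y(t)+\tilde w(t), \tag{2}$$

where $\tilde L$ is $L$ without its $j$-th row and column, and $\tilde w$ is $w$ without its $j$-th entry.

The remaining nodes keep their labels. Thus our index $i$ in a grounded matrix is the index $i$ of [1] when $i<j$, and the index $i-1$ when $i>j$.

**Definition 2 (Spectral Density).** A zero-mean wide-sense stationary (WSS) vector process $y$ has correlation matrix $R(\tau)=\mathbb E[y(t)y(t-\tau)^T]$. Its spectral density is the Fourier transform of $R$.

As usual, identities between densities hold for almost every frequency, and at every frequency where the densities are continuous. Our assumptions on the input are those of [1]:

- **A1.** The components of $w$ are mutually uncorrelated, zero-mean WSS processes with a common autocorrelation $R_w$ and spectral density $S_w$.
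- **A2.** For some $\Omega>0$, the density $S_w$ is positive on $(-\Omega,\Omega)$.

Fix $\omega$ with $0<|\omega|<\Omega$. We write $s=S_w(\omega)>0$, and we let $S$ and $\tilde S$ be the steady-state spectral densities of $y$ and $\tilde y$ at $\omega$.

**Problem 3.** Find the weights $a_{ji}$ from the output densities, without knowing $s$.

One point about the meaning of the data is left implicit in [1] and concerns any proof of the theorem.

**Remark 4 (Drift).** Since $L$ is singular, $y$ drifts and need not be WSS. We therefore read $S$ in the standard way for processes with stationary increments [10]. Choose $h>0$ with $\gamma=|1-e^{-\mathbf j\omega h}|^2>0$, and let $S$ be $1/\gamma$ times the density of $z(t)=y(t)-y(t-h)$. This agrees with Definition 2 when $y$ is WSS.

To see that $z$ has a WSS steady state, put $E(t)=e^{-Lt}$ for $t\ge0$ and $E(t)=0$ for $t<0$. The matrix $E(t)$ is nonnegative with row sums at most one, so it is bounded. By Gershgorin's theorem, each eigenvalue of $L$ is zero or has positive real part. Hence $E(t)$ converges exponentially as $t\to\infty$, and the impulse response $E(t)-E(t-h)$ from $w$ to $z$ is integrable.

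The process $z$ obeys (1) with input $w(t)-w(t-h)$, which satisfies A1 with density $\gamma s$ at $\omega$. Input and output densities are scaled by the same factor, so we may argue as if $y$ were WSS. The same applies to (2).

## III. MAIN RESULTS

The following lemma covers the grounded and the ungrounded dynamics at once.

**Lemma 5.** *Let $B$ be a real square matrix, and let $y$ be a WSS solution of $\dot y=-By+w$ with density $S$ at $\omega$. Suppose that $w$ satisfies A1 and that $s>0$. Then $S$ is invertible and*

$$sS^{-1}=M^*M,\qquad M=\mathbf j\omega I+B. \tag{3}$$

*In particular,*

$$s\operatorname{Re}S^{-1}=\omega^2I+B^TB. \tag{4}$$

*Proof.* Multiply $w=\dot y+By$ at time $t$ by its transpose at time $t-\tau$, and take expectations:

$$R_w I=-R''+R'B^T-BR'+BRB^T .$$

The Fourier transform of this equation is

$$sI=(\mathbf j\omega I+B)\,S\,(-\mathbf j\omega I+B^T)=MSM^*.$$

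Since $s>0$, the three square factors are invertible, and (3) follows. Its real part is (4). ∎

### A. Directed Laplacian Identification by Grounding

The next statement is Theorem 15 of [1], together with the formulas from Lemma 12 and Corollary 13 there that express it in terms of the data.

**Theorem 6 (Shahrampour–Preciado).** *Assume A1–A2, let $0<|\omega|<\Omega$, and let $v_j$ be the grounded node. Then, for every $k$,*

$$s=\frac{\omega^2}{[(\operatorname{Re}S^{-1})\mathbf 1]_k}, \tag{5}$$

*and the output densities determine the matrices*

$$L^TL=s\operatorname{Re}S^{-1}-\omega^2I,\qquad \tilde L^T\tilde L=s\operatorname{Re}\tilde S^{-1}-\omega^2I. \tag{6}$$

*For every $i\ne j$, the nonnegative weight of the edge from $v_i$ to $v_j$ is*

$$a_{ji}=\sqrt{[L^TL]_{ii}-[\tilde L^T\tilde L]_{ii}}. \tag{7}$$

*Proof.* The identities (6) are (4) with $B=L$ and $B=\tilde L$. Applying the first to $\mathbf 1$ gives (5), because $L\mathbf 1=0$. Column $i$ of $\tilde L$ is column $i$ of $L$ with the entry $-a_{ji}$ deleted, so their squared lengths differ by $a_{ji}^2$. This is (7). ∎

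Grounding each node in turn solves Problem 3. Since $S$ and $\tilde S$ are Hermitian, (5)–(7) combine into

$$a_{ji}^2=n\omega^2\,\frac{[S^{-1}]_{ii}-[\tilde S^{-1}]_{ii}}{\mathbf 1^TS^{-1}\mathbf 1}.$$

**Remark 7.** The proofs in [1] and [2] divide by the transfer function from $w_k$ to $y_i$, which vanishes when no directed path leads from $v_k$ to $v_i$. That case needs no separate treatment here. If weights of either sign are allowed and the densities exist, the same proof gives (7) with $|a_{ji}|$ on the left.

### B. Unequal Noises and General Dynamics

The argument needs neither equal noise densities nor first-order nodes. Let $G=[g_{ji}]$ be a real matrix and let $p,q$ be real polynomials. Consider

$$p\big(\tfrac{d}{dt}\big)y=q\big(\tfrac{d}{dt}\big)(Gy+w), \tag{8}$$

with derivatives in the sense of distributions. This is a network of identical nodes with transfer function $q/p$. Grounding $v_j$ again deletes the $j$-th row and column of $G$ and the $j$-th entry of $w$. Consensus is the case $p(\lambda)=\lambda$, $q=1$, $G=-L$.

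**Corollary 8.** *Let the $w_k$ be mutually uncorrelated, zero-mean WSS processes whose densities $s_k>0$ at $\omega$ are the same in both experiments. Suppose that $q(\mathbf j\omega)\ne0$ and that the output densities $S,\tilde S$ of (8) and its grounded version exist. Then, for $i\ne j$,*

$$g_{ji}^2=s_j\big([S^{-1}]_{ii}-[\tilde S^{-1}]_{ii}\big). \tag{9}$$

*For consensus with $\omega\neq0$, we also have $s_j=\omega^2/[(\operatorname{Re}S^{-1})\mathbf 1]_j$, so the nonnegative weights are recovered exactly.*

*Proof.* Put $\Sigma=\operatorname{diag}(s_k)$ and $M=(p/q)(\mathbf j\omega)I-G$. Move the terms in $y$ to the left of (8) and correlate each side with itself, as in Lemma 5. After division by $|q(\mathbf j\omega)|^2$, we obtain $MSM^*=\Sigma$. Hence $S^{-1}=M^*\Sigma^{-1}M$, and

$$[S^{-1}]_{ii}=\sum_k\frac{|M_{ki}|^2}{s_k}.$$

Grounding deletes the term $k=j$, which proves (9). For consensus, $M\mathbf 1=\mathbf j\omega\mathbf 1$, so

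$$S^{-1}\mathbf 1=\omega^2\Sigma^{-1}\mathbf 1+\mathbf j\omega L^T\Sigma^{-1}\mathbf 1 .$$

Taking real parts gives the formula for $s_j$. ∎

Even when $s_j$ is unknown, (9) shows which edges are present. With equal densities it gives the formulas of [1, Theorem 17] and [2, Theorem 7], up to the sign of $g_{ji}$, which a square root cannot detect.

### C. Directed Laplacian Identification without Grounding

We return to (1) under A1–A2. In [1], grounding is avoided for undirected networks and for networks without reciprocal edges. Neither restriction is needed. By (5) and the real and imaginary parts of (3), the single matrix $S$ determines

$$P=L^TL=s\operatorname{Re}S^{-1}-\omega^2I,\qquad N=L-L^T=-\frac{s}{\omega}\operatorname{Im}S^{-1},$$

as observed in [1, Lemma 12]. These two matrices determine $L$.

**Theorem 9.** *Assume A1–A2, let $0<|\omega|<\Omega$, and let the weights be nonnegative. Then $L$ is the unique solution of the convex program*

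$$\max_{X\in\mathbb R^{n\times n}}\ \operatorname{tr}X\quad\text{subject to}\quad X-X^T=N,\qquad X^TX\preceq P .$$

*Proof.* The matrix $L$ is feasible. Let $X$ be any feasible matrix. Then $\Delta=L-X$ is symmetric, and

$$L^T\Delta+\Delta L=(P-X^TX)+\Delta^2\succeq0 .$$

Hence $x^T\Delta x$ is nonincreasing along every solution of $\dot x=-Lx$. By Remark 4, such a solution converges to a limit $x_\infty$, and $Lx_\infty=0$. The constraint $X^TX\preceq L^TL$ then gives $Xx_\infty=0$, so $\Delta x_\infty=0$. It follows that $x(0)^T\Delta x(0)\ge0$ for every $x(0)$, that is, $\Delta\succeq0$. Therefore $\operatorname{tr}X\le\operatorname{tr}L$, with equality only if $\Delta=0$. ∎

**Remark 10.** This proof adapts the classical comparison argument for extremal solutions of Riccati inequalities [11], [12] to a singular $L$. The closest identifiability result that we know is [6, Theorem 2]. It allows hidden states, but it assumes a Hurwitz state matrix and uses the whole spectrum. Theorem 9 concerns a fully observed Laplacian system and uses one frequency. It does not give an entrywise formula like (7).

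## IV. CONCLUSIONS

Solving the consensus equation for its input shows in one step that the inverse output spectrum is a Gram matrix. The reconstruction theorem of Shahrampour and Preciado then follows by applying this matrix to the all-ones vector and comparing the lengths of two columns. The same argument handles uncorrelated noises with unequal densities, provided they are positive at the chosen frequency and unchanged by grounding. When the densities are equal and the weights are nonnegative, a convex program recovers the network from the ungrounded spectrum alone. All of these statements concern exact densities, and we have not studied the error incurred by estimating them from finite data.

## REFERENCES

Statement numbers for [1], [2] and [6] refer to the arXiv versions.

[1] S. Shahrampour and V. M. Preciado, "Reconstruction of directed networks from consensus dynamics," arXiv:1303.3250, 2013.

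[2] S. Shahrampour and V. M. Preciado, "Topology identification of directed dynamical networks via power spectral analysis," *IEEE Trans. Automatic Control*, vol. 60, no. 8, pp. 2260–2265, 2015; arXiv:1308.2248.

[3] M. Nabi-Abdolyousefi and M. Mesbahi, "Network identification via node knockout," *IEEE Trans. Automatic Control*, vol. 57, no. 12, 2012.

[4] D. Materassi and M. V. Salapaka, "On the problem of reconstructing an unknown topology via locality properties of the Wiener filter," *IEEE Trans. Automatic Control*, vol. 57, no. 7, pp. 1765–1777, 2012.

[5] S. Talukdar, D. Deka, S. Attree, D. Materassi, and M. V. Salapaka, "Learning the exact topology of undirected consensus networks," arXiv:1710.00032, 2017.

[6] D. Hayden, Y. Yuan, and J. Gonçalves, "Network identifiability from intrinsic noise," arXiv:1310.0375.

[7] J.-C. Hütter and P. Rigollet, "Estimation rates for sparse linear cyclic causal models," arXiv:1906.03371, 2019.

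[8] C. Squires, A. Seigal, S. Bhate, and C. Uhler, "Linear causal disentanglement via interventions," arXiv:2211.16467, 2022.

[9] A. Papoulis and S. U. Pillai, *Probability, Random Variables and Stochastic Processes*, 4th ed. McGraw-Hill, 2002.

[10] A. M. Yaglom, *Correlation Theory of Stationary and Related Random Functions I*. Springer, 1987.

[11] J. C. Willems, "Least squares stationary optimal control and the algebraic Riccati equation," *IEEE Trans. Automatic Control*, vol. 16, no. 6, pp. 621–634, 1971.

[12] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.
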